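\documentclass[twocolumn,letterpaper,10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{times,amsmath,amsfonts,amsthm,enumitem}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\Nset}{\mathcal{N}}
\newcommand{\Eset}{\mathcal{E}}
\newcommand{\etal}{\emph{et~al.}}

\begin{document}
\title{\Large\bfseries A Counting Approach for\\
Electricity Distribution Network Reconfiguration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf\large Abstract}
\medskip

{\it Distribution network reconfiguration (DNR) asks for a spanning tree of
least resistive loss. Khodabakhsh et al.\ proved that DNR is strongly NP-hard
with unit demands and resistances. They also extended the loss to a
supermodular function and derived from it a guarantee with constant $1/6$ for
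branch exchange. This paper gives short counting proofs of these results.
Hardness follows from one inequality that holds for every spanning tree. The
guarantee follows, with the sharp constant $1/2$, by writing the loss as a
weighted count of connected subgraphs through the substation. No matroid
theory or submodular optimization is used. The guarantee as originally printed
is false because of its stopping rule. We give a counterexample, and prove the
bound for the rule that the original argument relies on, for exact branch
exchange, and for a polynomial time rule.}

\section{Introduction}
An operator runs a distribution network by closing the switches of a spanning
tree, so that each customer has one route to the substation. A line loses
power in proportion to the square of its load, and \emph{Distribution Network
Reconfiguration} (DNR) is the problem of choosing the tree with the least
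total loss. The classical heuristic is \emph{branch exchange}
\cite{civanlar,baran}, which swaps one line for another as long as this helps.

Khodabakhsh \etal~\cite{source} gave two main theorems on DNR: a hardness
result (their Theorem~1), and a guarantee for branch exchange (their
Theorem~5) that rests on a supermodularity result (their Theorem~4).

\medskip
\noindent{\bf Our results:} We simplify all three proofs.
\begin{enumerate}[leftmargin=*]
\item We prove the hardness theorem at full strength, that is, with unit
demands and resistances. The proof needs neither a lemma on the shape of
optimal trees nor the strong NP-completeness of a number problem. The same
inequality rules out an approximation scheme.

\item We observe that the set function of \cite{source} is a weighted count of
connected subgraphs containing the root. Supermodularity is then immediate.

\item We prove the guarantee, with $1/2$ in place of $1/6$, by counting the
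subgraphs lost and gained in exchanges near the root. One qualification is
necessary. The printed statement is false for the stopping rule printed with
it (Section~\ref{sec:examples}). We prove it for the rule of the local search
that the proof in \cite{source} invokes, and for a polynomial time repair of
the printed rule.
\end{enumerate}
The only outside result used in the three theorems is the NP-completeness of
exact cover by 3-sets.

Section~\ref{sec:related} compares these proofs with earlier ones, and
Section~\ref{sec:model} fixes notation. Sections~\ref{sec:hardness},
\ref{sec:supermodular} and~\ref{sec:alg} contain the three proofs.
Section~\ref{sec:examples} shows the limits of the guarantee, and
Section~\ref{sec:conclusion} closes the paper.

\section{Related Work}\label{sec:related}
The hardness proof in \cite{source} reduces from \textsc{3-Partition}. It
encodes numbers by pendant leaves and uses an exchange lemma to show that an
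optimal tree contains every line at the root. Short reductions from
\textsc{Partition} are known \cite{ito,hartmann}, but they give only weak
hardness. Ito \etal~\cite{ito} proved strong hardness on grids, and Wallisch
\etal~\cite{wallisch} deduced APX-hardness from that of quadratic load
balancing. Both of these reductions use zero resistances and zero demands, so
neither covers the unit case.

Our network keeps the layers and pendant leaves of \cite{source}. The idea of
one machine per triple, with dummy jobs occupying the unused machines, comes
from Lenstra, Shmoys and Tardos \cite{lst}. Azar \etal~\cite{azar} applied it
to norms of machine loads. Lower bounds that spread the load evenly over a cut
appear in \cite{gupta,ito}. Our contribution is to combine these ideas so that
a single inequality does all the work.

For branch exchange, \cite{source} verifies supermodularity by a chain of
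inequalities and then cites the $(\frac16-\epsilon)$-approximation of Lee
\etal~\cite{lee} for submodular maximization over matroid bases. That result
requires two disjoint bases. The shortest route we know through existing
results uses \cite[Lemma~2]{lee} instead, whose proof is credited there to
Vondr\'ak. It says that if a base $S$ is a local maximum of a submodular
function $g$ under swaps, then $2g(S)\ge g(S\cup C)+g(S\cap C)$ for every base
$C$. The relevant $g$ is non-negative and non-increasing, so the constant
$1/2$ is already implicit in that lemma. This route needs supermodularity,
Brualdi's bijective exchange theorem \cite{brualdi}, and two summations of
marginal values.

Like that argument, ours adds up the inequalities given by a family of
exchanges. The difference is that connectivity lets us choose each replacement
line arbitrarily, so none of those three ingredients is needed. Expanding a
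squared load into pairs of paths is standard (see, e.g., \cite{wallisch}), as
is the supermodularity of polynomials in binary variables with non-negative
coefficients (see \cite{boros}).

\section{Problem Formulation}\label{sec:model}
We use the model of \cite{source}. The network is a connected graph
$\mathcal{G}(\Nset,\Eset)$ with a root $0$ and $n\ge1$ load buses. Line $e$
has resistance $R_e\ge0$. Bus $k$ has active and reactive demands
$p_k,q_k\ge0$, with $p_0=q_0=0$. Trees are identified with their sets of
lines. In a spanning tree $T$, let $c_e$ be the set of buses whose path to the
root uses $e$. DNR asks for a spanning tree $T^*$ minimizing
\[
L(T)=\sum_{e\in T}R_e\Big[\Big(\sum_{k\in c_e}p_k\Big)^2
+\Big(\sum_{k\in c_e}q_k\Big)^2\Big].
\]
In the \emph{unit case}, every line has $R_e=1$ and every load bus has $p_k=1$
and $q_k=0$. A tree line $e$ then costs $|c_e|^2$.

\section{Hardness Result}\label{sec:hardness}
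We reduce from the following NP-complete problem \cite[Problem~SP2]{gj}.

\begin{definition}[{\bf Exact cover by 3-sets}]
Given a set $X$ of $3t$ elements and triples $S_1,\dots,S_m\subseteq X$,
decide whether some $t$ of the triples partition $X$.
\end{definition}

We may assume that $m\ge t$ and that every element lies in a triple, since
otherwise the answer is no.

\begin{theorem}[{\bf Hardness result}]\label{thm:hard}
DNR is NP-hard in the unit case, and hence strongly NP-hard.
\end{theorem}

\begin{proof}
Join the root to buses $u_1,\dots,u_m$. Make each element of $X$ a bus, joined
to $u_j$ whenever it lies in $S_j$. Add $m-t$ \emph{fillers}, each joined to
every $u_j$ and to two leaves of its own. There are $m+3t+3(m-t)=4m$ load
buses. Put
\[
K=16m+3t+11(m-t).
\]
Given an exact cover, close all lines at the root, attach each element to the
bus of its triple in the cover, and attach one filler with its leaves to each
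remaining $u_j$. This tree has loss $K$.

Conversely, let $T$ be any spanning tree. Let \emph{branch $j$} be the set of
buses fed through the line $\{0,u_j\}$, and let $x_j$ be its size, which is
$0$ if the line is open. Since $\sum_jx_j=4m$, the lines at the root cost
$\sum_jx_j^2=16m+\sum_j(x_j-4)^2$. The line from an element to its parent
costs at least $1$. The lines from a filler and its two leaves to their
parents cost at least $9+1+1$. Therefore
\begin{equation}\label{eq:hard}
L(T)\ \ge\ K+\sum_{j=1}^m(x_j-4)^2.
\end{equation}
If $L(T)\le K$, then every $x_j$ equals $4$. So each $u_j$ lies in its own
branch, together with three other buses. These are either a filler and its
leaves, or three elements. In the second case they form $S_j$, because the
parent of each must be $u_j$. Exactly $m-t$ branches hold a filler, and the
other $t$ give an exact cover.
\end{proof}

The next consequence is not needed elsewhere. It uses Petrank's theorem on
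bounded three-dimensional matching \cite{petrank}, in the following form.
There are constants $D,\gamma>0$ such that, among instances with every element
in at most $D$ triples, it is NP-hard to distinguish those with an exact cover
from those with at most $(1-\gamma)t$ pairwise disjoint triples.

\begin{corollary}
Unless $P=NP$, the unit case has no polynomial time approximation scheme.
\end{corollary}

\begin{proof}
Call branch $j$ bad if $x_j\ne4$ or if it contains some $u_i$ with $i\ne j$.
Such a $u_i$ has $x_i=0$. By \eqref{eq:hard}, the number of bad branches is at
most
\[
|\{j:x_j\ne4\}|+|\{i:x_i=0\}|\le L(T)-K.
\]
As above, every other branch holds a filler or its own triple. So there are at
least $t-(L(T)-K)$ disjoint triples. Since $K\le27m\le27Dt$, Petrank's two
cases give $L(T^*)=K$ and $L(T^*)\ge K+\gamma t\ge(1+\frac{\gamma}{27D})K$,
respectively.
\end{proof}

\section{Supermodular Structure}\label{sec:supermodular}
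\subsection{Set Function Formulation of DNR}
The guarantee is stated in terms of the following extension of $L$, defined in
\cite{source}. For $A\subseteq\Eset$, let $z_{ij}^k$ be the number of simple
paths in $A$ that begin with the step $i\to j$ and end at $k$. Summing over
ordered pairs of adjacent buses, set
\[
f(A)=\sum_{(i,j)}R_{ij}z_{ji}^0\Big[\Big(\sum_kz_{ij}^kp_k\Big)^2
+\Big(\sum_kz_{ij}^kq_k\Big)^2\Big].
\]
In a spanning tree $T$, the factor $z_{ji}^0$ is $1$ if $i$ is the parent of
$j$ and $0$ otherwise. When it is $1$, the number $z_{ij}^k$ indicates whether
$k\in c_{\{i,j\}}$. Thus $f(T)=L(T)$.

\subsection{The Loss as a Weighted Count}
\begin{definition}[{\bf Fork}]
A fork consists of an ordered pair $(i,j)$ of adjacent buses and an ordered
triple of simple paths. The first begins with $j\to i$ and ends at the root.
The other two begin with $i\to j$ and end at any buses $k$ and $l$. The paths
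may overlap. The weight of the fork is $R_{ij}(p_kp_l+q_kq_l)$.
\end{definition}

Let $F(A)$ be the set of forks whose lines all lie in $A$, and let $w$ denote
total weight. Multiplying out the definition of $f$ gives
\begin{equation}\label{eq:count}
f(A)=w(F(A)).
\end{equation}
We need only two facts about a fork: its weight is non-negative, and its lines
form a \emph{connected subgraph containing the root}. The second holds because
all three paths contain $\{i,j\}$.

\begin{theorem}[{\bf Supermodularity}]\label{thm:super}
If $A\subseteq B\subseteq\Eset$ and $e\in\Eset\setminus B$, then
\[
0\le f(A+e)-f(A)\le f(B+e)-f(B).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:count}, $f(A+e)-f(A)$ is the weight of the forks that use $e$ and
lie in $A+e$. Each of these also lies in $B+e$.
\end{proof}

\section{Algorithm and Performance Guarantee}\label{sec:alg}
An \emph{exchange} replaces one line of a spanning tree so as to give another
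spanning tree. A tree line can be exchanged out unless it is a bridge of
$\mathcal{G}$. Let the \emph{stem} $H$ be the component of the root in the
forest formed by all bridges. If no bridge meets the root, the stem is the
root alone. Put
\[
b=f(H),\qquad M=f(\Eset).
\]
The number $b$ is the loss of the stem when it feeds only its own buses, so it
is easy to compute. Every spanning tree $T$ contains $H$, so \eqref{eq:count}
gives
\begin{equation}\label{eq:range}
b\le f(T)\le M.
\end{equation}

\begin{algorithm}[h]
\caption{Branch exchange}\label{alg}
\begin{algorithmic}[1]
\STATE Start from any spanning tree $T$.
\WHILE{some exchange gives a tree $T'$ with\\
$f(T)-f(T')>\frac{\epsilon}{n}\,(f(T)-b)$}
\STATE $T\leftarrow T'$
\ENDWHILE
\RETURN $T$
\end{algorithmic}
\end{algorithm}

The following theorem applies to Algorithm~\ref{alg} and to the other stopping
rules listed after its proof.

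\begin{theorem}[{\bf Performance guarantee}]\label{thm:main}
If no exchange lowers the loss of a spanning tree $T$ by more than
$\delta\ge0$, then
\begin{equation}\label{eq:main}
2\big(M-f(T)\big)\ \ge\ M-b-n\delta.
\end{equation}
In particular, if $\delta\le\frac{\epsilon}{n}(M-b)$ with $0\le\epsilon\le1$,
then
\begin{equation}\label{eq:half}
M-f(T)\ \ge\ \frac{1-\epsilon}{2}\,\big(M-f(T^*)\big).
\end{equation}
\end{theorem}

\begin{proof}
Let $e_1,\dots,e_s$, where $s\le n$, be the lines of $T$ with exactly one end
in the stem. The subtrees below them are disjoint. No $e_i$ is a bridge, so
choose any line $e_i'\notin T$ for which $T_i=T-e_i+e_i'$ is a spanning tree.
The forks lost and gained in this exchange are
\[
F_i^-=F(T)\setminus F(T_i),\qquad F_i^+=F(T_i)\setminus F(T),
\]
and $w(F_i^-)-w(F_i^+)=f(T)-f(T_i)\le\delta$.

\emph{The sets $F_i^-$ cover $F(T)\setminus F(H)$.} A fork in $T$ is connected
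and contains the root, so if it leaves the stem it uses some $e_i$.

\emph{The sets $F_i^+$ are disjoint.} Suppose a fork lies in $F_i^+$ and
$F_j^+$, with $i\ne j$. It uses a line outside $T$, which must be both $e_i'$
and $e_j'$. This line therefore joins the subtree below $e_i$ to the subtree
below $e_j$. The fork lies in $T_i\cap T_j=T-e_i-e_j+e_i'$, where these two
subtrees are cut off from the root. This contradicts its connectivity.

Each $F_i^+$ lies in $F(\Eset)\setminus F(T)$, so
\begin{align*}
f(T)-b\le\sum_iw(F_i^-)&\le\sum_iw(F_i^+)+n\delta\\
&\le M-f(T)+n\delta.
\end{align*}
This is \eqref{eq:main}, and \eqref{eq:half} follows since $b\le f(T^*)$.
\end{proof}

Inequality \eqref{eq:half} implies the bound of \cite[Theorem~5]{source},
which has the same $M$ and the factor $\frac16-\epsilon$. By \eqref{eq:range},
each of the following stopping rules meets the condition on $\delta$, on every
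network.
\begin{enumerate}[leftmargin=*]
\item \emph{Exact branch exchange} stops when no exchange lowers the loss.
Here $\delta=0$, and the factor is $\frac12$.

\item \emph{The local search of Lee et al.}~\cite{lee}, which the proof in
\cite{source} applies to $M-f$, stops when no swap raises that function by a
factor greater than $1+\epsilon/|\Eset|^4$. Here
$\delta=\epsilon(M-f(T))/|\Eset|^4$, and $|\Eset|\ge n$.

\item \emph{Algorithm~\ref{alg}} has $\delta=\frac{\epsilon}{n}(f(T)-b)$ and
never computes $M$. For $\epsilon>0$ and rational data, it runs in time
polynomial in the input size and $1/\epsilon$. Indeed, after clearing
denominators, $f(T)-b$ is a non-negative integer of polynomial length, and
each step multiplies it by less than $1-\epsilon/n$.
\end{enumerate}
The rule printed in \cite{source} instead accepts $T'$ only when
$f(T')<(1-\epsilon)f(T)$. For its output, \eqref{eq:main} gives
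\[
M-f(T)\ge\tfrac12\big(M-f(T^*)\big)-\tfrac{n\epsilon}{2}f(T).
\]
When no bridge meets the root, Algorithm~\ref{alg} is exactly the printed rule
with $\epsilon/n$ in place of $\epsilon$.

\section{Examples}\label{sec:examples}
In these examples, all demands and resistances not mentioned are zero.

\medskip\noindent{\bf The printed rule fails.}
Fix $0<\epsilon<\frac16$ and take $r>1/\epsilon$ copies of $K_4$ that share
only the root. In each copy, choose a load bus $a$ and set $p_a=R_{0a}=1$. The
star $T$ centered at the root has loss $r$, while $f(T^*)=0$. A simple path
starting at the root stays in one copy and never returns to the root. Hence
each pair $(0,a)$ contributes $1$ to $f(\Eset)$, all other pairs contribute
$0$, and $M=r$.

An exchange affects one copy and saves at most $1<\epsilon f(T)$. Started at
$T$, the printed rule therefore stops at once, although
\[
M-f(T)=0<\big(\tfrac16-\epsilon\big)\big(M-f(T^*)\big).
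\]
This network has two disjoint spanning trees, so the dummy lines that
\cite{source} adds to other networks play no role. The inequalities are
strict, so they persist when the zero resistances and load demands are made
slightly positive.

The shift by $b$ in Algorithm~\ref{alg} is also needed. Take one copy of $K_4$
as above, and attach to the root a leaf with unit active demand through a line
of resistance $\rho$. For the star, $M=f(T)=\rho+1$, while $f(T^*)=\rho$. With
any fixed positive tolerance, the printed rule stops at $T$ once $\rho$ is
large.

\medskip\noindent{\bf The constant $\frac12$ is sharp.}
Take buses $0,1,2,3$ and lines $01,12,23,02,13$, with $p_1=R_{01}=R_{12}=1$.
The tree $T=\{01,12,23\}$ has loss $1$. The only cheaper route to bus $1$ is
$0,2,3,1$, which uses two lines outside $T$. So no exchange improves $T$, and
$f(T^*)=0$. The pairs $(0,1)$ and $(2,1)$ each contribute $1$ to $f(\Eset)$,
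and the others contribute $0$. Thus $M=2$, and \eqref{eq:half} is an equality
at $\epsilon=0$.

\section{Conclusion}\label{sec:conclusion}
The hardness of DNR comes down to inequality \eqref{eq:hard}. The guarantee
for branch exchange comes down to identity \eqref{eq:count} and the
connectivity of forks. As in \cite{source}, that guarantee measures savings
relative to $M$, and the last example shows that it cannot bound the ratio
$f(T)/f(T^*)$. Other algorithms do bound this ratio, by factors that grow with
$n$ on general networks \cite{gupta,wallisch}.

\end{document}
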